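# Nonparametric quantile regression under arbitrary missing-at-random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Tian and Tang (2022) proved asymptotic normality of a local linear quantile estimator when one block of variables is missing at random and the propensity score has more derivatives than there are fully observed variables. We obtain a limit law for arbitrary, possibly non-monotone, patterns, with no variable required to be always observed. We assume that the response and the $d$ covariates have a continuous positive density on a cube, that the probability of a complete record is bounded away from zero, and that the quantile function is twice continuously differentiable. Let the pattern probabilities and the density have known Hölder orders $\alpha$ and $\beta$, and let $k$ be the largest number of variables in an incomplete record. If $\alpha+\beta>2k/(d+4)$, our estimator is asymptotically normal at the full-data rate $n^{-2/(d+4)}$ at almost every point. In particular, a density with Lipschitz gradient permits any measurable mechanism, in every dimension. The variance has a closed form and, at twice continuously differentiable densities, is optimal for the given kernel. If $\beta>0$, $\alpha+\beta<2k/(d+4)$ and some incomplete pattern contains the response, no estimator attains the full-data rate uniformly.

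**Keywords:** Non-monotone missing data; local estimating equations; nonparametric quantile regression; jackknife; minimax lower bound

**2020 Mathematics Subject Classification:** 62G08, 62G20, 62D10

## 1. Introduction

In the diabetes study analysed by Wang, Tian and Tang (2022), one covariate is incomplete and its absence is related to the response. Many clinical data sets are less tidy. One subject lacks a covariate, another lacks a different one, and a third lacks the response. It is then unclear whether a conditional quantile can be estimated at the full-data rate without a model for the missingness.

Under missingness at random (MAR; Rubin 1976), the usual tools are inverse probability weighting and its augmented version, AIPW (Robins, Rotnitzky and Zhao 1994). Chen, Wan and Zhou (2015) used kernel estimates of the nuisance functions in linear quantile regression. Wang et al. (2022, Theorem 5.2) carried this over to the local linear estimator of Fan, Hu and Truong (1994). Their theorem requires missingness to depend only on $d_1\ge1$ variables that are always observed. It also requires more than $d_1$ derivatives of the propensity score, of the density of those variables, and of the augmentation term.

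Less is known for non-monotone patterns. Sun and Tchetgen Tchetgen (2018) use parametric models for the mechanism. Chérief-Abdellatif and Näf (2026) and Zou, Hu, Kremling and Näf (2026) obtain global nonparametric convergence rates, notably for the joint density in Hellinger distance. We know of no pointwise limit law for a regression quantile under general MAR with an unmodelled mechanism.

We give such a law, assuming a continuous positive joint density on a cube and a complete-record probability bounded away from zero. The requirement of more than $d_1$ derivatives is replaced by $\alpha+\beta>2k/(d+4)$, a threshold that is always below 2. We also prove lower bounds for the variance and for the threshold. Two features come from localising in the covariates. First, the optimal variance is explicit, although the information operator for non-monotone data has in general no explicit inverse. Second, one incomplete pattern containing the response is enough to make the largest pattern determine the threshold, even if that pattern omits the response.

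Several ideas are borrowed.

- Bias of product order $\alpha+\beta$ is central to Robins et al. (2017) and Newey and Robins (2018). Our duality argument for it is of Aubin–Nitsche type.
- The bias correction is the generalised jackknife of Schucany, Gray and Owen (1971), in the split-sample form of Dhaene and Jochmans (2015). Lin et al. (2024) study the jackknife for Z-estimators of growing dimension.
- Thresholds of the same form hold for conditional treatment effects (Kennedy et al. 2024; Hou and Li 2026). Our lower bound follows Kennedy et al. in localising the mixtures of Robins et al. (2009), and it conditions on clusters of design points as in Shen et al. (2020).

Section 2 describes the model, and Sections 3 and 4 define the estimator. Section 5 states the results, Section 6 gives examples, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Nonparametric QR with missing data

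Let $X=(X_0,\dots,X_d)=(Y,Z)\in[0,1]^{d+1}$ have density $f$. Write $p$ for the density of $Z$, $f(\cdot\mid z)$ for the conditional density of $Y$, and $\theta_\tau(z)$ for its $\tau$th quantile. Both $\tau\in(0,1)$ and $z\in(0,1)^d$ are fixed.

Let $F=\{0,\dots,d\}$, and let $\mathcal S$ be a known family of proper subsets of $F$. Put $\bar{\mathcal S}=\mathcal S\cup\{F\}$ and $k=\max_{s\in\mathcal S}|s|$, and assume $k\ge1$. We observe $n$ independent copies of $O=(S,X_S)$, where $S\in\bar{\mathcal S}$ lists the recorded coordinates. MAR means that

$$
\Pr(S=s\mid X=x)=\pi_s(x_s)\quad(s\in\mathcal S),\qquad \pi=\pi_F=1-\sum_{s\in\mathcal S}\pi_s .
$$

The model of Wang et al. (2022) is the case of a single incomplete pattern, with $k=d_1$.

Let $M_s$ integrate out the coordinates outside $s$, and write $g_s=M_sg$ when $g$ is a density. Functions of $x_s$ are also regarded as functions on the cube. For a measure $\mu$ on records, $\mu_s$ denotes its part on $\{S=s\}$. If $P$ is the law of $O$, then $P_s$ has density $f_s\pi_s$.

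## 3. Jackknifed local estimating equations

Let $\mathcal K(t)=\prod_jK(t_j)$, $\mathcal K_h=h^{-d}\mathcal K(\cdot/h)$ and $\varphi_\tau(t)=\tau-I(t<0)$. For $x=(y,z')$ put $U=(1,(z'-z)^\top/h)^\top$ and

$$
\phi_r(x)=\mathcal K_h(z'-z)\,\varphi_\tau(y-r^\top U)\,U .
$$

With full data, $r^*=(\theta_\tau(z),h\nabla\theta_\tau(z)^\top)^\top$ is estimated by making the sample mean of $\phi_r$ small. We replace the sample distribution by a signed measure built from the incomplete data.

Cut each axis into intervals of length between $b$ and $2b$, with $z_j\pm h$ among the cut points of the $j$th covariate axis. An *$s$-cell* is a set on which each coordinate in $s$ lies in a prescribed interval, and a *cell* is an $F$-cell. Let $\mathcal P_l$ consist of the functions that are, on every cell, polynomials of degree at most $l$ in each coordinate. Let $\Pi_l$ be the $L^2$ projection onto $\mathcal P_l$, extended to finite measures.

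The construction depends on whether the mechanism (order $\alpha$) or the density (order $\beta$) is smoother.

- **Scheme 1** ($\alpha>\beta$): $\Pi$ is the identity and $l'=l$.
- **Scheme 2** ($\alpha\le\beta$): $\Pi=\Pi_l$ and $l'=2l+1$.

Put $\Pi'=\Pi_{l'}$. Let $\mathcal V$ be the space of $\omega=(\omega_s)_{s\in\mathcal S}$ with $\omega_s\in\mathcal P_{l'}$ depending only on $x_s$. Define

$$
\omega_F=1-\sum_{s\in\mathcal S}\omega_s,\qquad D_\omega=(\Pi\omega_F\Pi)^{-1}\Pi ,
$$

with the inverse taken on the range of $\Pi$. In Scheme 1, $D_\omega$ is division by $\omega_F$. In Scheme 2 it is a weighted polynomial fit on each cell. Thus $D_\omega\mu_F$ is a candidate for the law of $X$. We require it to reproduce the incomplete records:

$$
\Gamma_s(\omega,\mu):=\Pi'\{\omega_sM_sD_\omega\mu_F-\mu_s\}=0,\qquad s\in\mathcal S. \tag{1}
$$

The number of unknowns will be close to $n$, so the solution has a bias that must be removed. Discard fewer than $J!$ records so that $J!$ divides $n$. For $a=1,\dots,J$, split the sample into $a$ equal blocks with empirical measures $\mathbb P^{a,i}$. Solve (1) in each block to get $\hat\omega^{a,i}$, and put

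$$
\hat\mu=\sum_{a=1}^J(-1)^{a-1}\binom Ja\frac1a\sum_{i=1}^aD_{\hat\omega^{a,i}}\mathbb P^{a,i}_F,\qquad \hat G(r)=\int\phi_r\,d\hat\mu . \tag{2}
$$

The estimator $\hat r$ minimises $|\hat G(r)|$ over the grid $\mathcal R_n=([0,1]\times[-1,1]^d)\cap n^{-1}\mathbb Z^{d+1}$. Its first coordinate is $\hat\theta_\tau(z)$.

## 4. Computation

Equation (1) may have several roots. To select one, let $\tilde f$ maximise $\sum_i\log g_{S_i}(X_{i,S_i})$ over probability densities $g\in\mathcal P_0$. This is a concave problem for an incomplete contingency table. With $\mathbb P_n$ the empirical measure of all records, put

$$
\tilde\omega_s=(\Pi'\mathbb P_{n,s})/\tilde f_s .
$$

In each block we take the real root of (1) nearest to $\tilde\omega$ in supremum norm. If $\tilde f$, $\tilde\omega$ or one of these roots is not uniquely defined, we set $\hat r=0$. The proofs show that this has probability tending to zero.

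## 5. Main results

### 5.1. Asymptotic properties

For $0<a\le1$, let $\mathcal C^a(L)$ be the class of $a$-Hölder functions with constant $L$. For $1<a\le2$, it consists of functions whose gradient is bounded by $L$ and is $(a-1)$-Hölder with constant $L$.

**(C1)** $c_0\le f\le1/c_0$ on the cube and $f\in\mathcal C^\beta(L)$. When $\beta=0$, this means that $f$ has a fixed modulus of continuity.

**(C2)** $\pi\ge c_0$ and $\pi_s\in\mathcal C^\alpha(L)$ for $s\in\mathcal S$. When $\alpha=0$, this means only that $\pi_s$ is measurable.

**(C3)** The first and second derivatives of $\theta_\tau$ are continuous and bounded by $L$ on a fixed neighbourhood of $z$.

**(C4)** $K$ is a symmetric density that vanishes outside $[-1,1]$ and is infinitely differentiable on $[-1,1]$.

**(C5)** $h\asymp n^{-\eta}$ with $1/(d+4)\le\eta<1/d$, and $\alpha+\beta>k(1-\eta d)/2$.

Since $k(1-\eta d)/2<2$, we may lower $\alpha$ and $\beta$ if necessary, and we assume $\alpha+\beta\le2$ when constructing the estimator. The tuning constants are given in Section 5.3.

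**Remark 5.1.** For $\eta=1/(d+4)$, (C5) reads $\alpha+\beta>2k/(d+4)$. This holds in every dimension for $(\alpha,\beta)=(2,0)$, $(1,1)$ and $(0,2)$. In one respect we assume more than Wang et al. (2022): (C1) concerns the joint density on the whole cube, whereas their global density conditions concern only the fully observed variables.

Put $\rho_n=(nh^d)^{-1/2}$.

**Theorem 5.1.** *Under (C1)–(C5), $\hat r-r^*=O_p(\rho_n)$, uniformly over the laws satisfying (C1)–(C3).*

Let $s_Z=\{1,\dots,d\}$ be the pattern in which only the response is missing. Write $\pi_Z=\pi_{s_Z}$, with $\pi_Z=0$ if $s_Z\notin\mathcal S$. Let $B=[0,1]\times\prod_j[z_j-h,z_j+h]$. Call $z$ *regular* if, as $h\to0$,

$$
h^{-d}\int_B\{|\pi(y,z')-\pi(y,z)|+|\pi_Z(z')-\pi_Z(z)|\}\,dy\,dz'\to0 .
$$

Almost every $z$ is regular, by Lebesgue's differentiation theorem for $L^1[0,1]$-valued functions. Every $z$ is regular if the mechanism is continuous. Define

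$$
\varphi(y)=\varphi_\tau\{y-\theta_\tau(z)\},\qquad \nu_j=\int\frac{\varphi(y)^j}{\pi(y,z)}f(y\mid z)\,dy,\qquad
\Sigma=\nu_2-\frac{\pi_Z(z)\,\nu_1^2}{1+\pi_Z(z)\,\nu_0}.
$$

**Theorem 5.2.** *Under (C1)–(C5), if $z$ is regular, then*

$$
\sqrt{nh^d}\Big\{\hat\theta_\tau(z)-\theta_\tau(z)-\frac{h^2}2\mu_2\operatorname{tr}\nabla^2\theta_\tau(z)\Big\}\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\frac{\|\mathcal K\|_2^2\,\Sigma}{f^2(\theta_\tau(z)\mid z)\,p(z)},
$$

*where $\mu_2=\int t^2K(t)\,dt$.*

**Remark 5.2.** Suppose there is one incomplete pattern. If it omits the response, then $\nu_1=0$ and $\Sigma=\tau(1-\tau)/\pi(z)$. If it contains the response, then $\pi_Z=0$ and $\Sigma=\nu_2$. These give the two variances of Wang et al. (2022). The subtracted term in $\Sigma$ appears only when the two kinds of pattern occur together.

### 5.2. Optimality

The centring in Theorem 5.2 equals $\int\mathcal K_h(z'-z)\theta_\tau(z')\,dz'$ up to $o(h^2)$. For this target, $\sigma^2$ is a local minimax bound, even when the mechanism is known.

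**Theorem 5.3.** *Assume (C1), (C2) and (C4). Let $f$ be twice continuously differentiable, $z$ regular and $h\asymp n^{-1/(d+4)}$. For every $\varepsilon>0$ there are $M$ and densities $f_{n,t}$, $|t|\le M$, bounded in $C^2$ and converging uniformly to $f$, with the following property. If the mechanism is held fixed and $\theta_{n,t}$ is the quantile function of $f_{n,t}$, then all estimators $\tilde\theta_n$ satisfy*

$$
\liminf_n\sup_{|t|\le M}nh^d\,E_{n,t}\Big\{\tilde\theta_n-\int\mathcal K_h(z'-z)\theta_{n,t}(z')\,dz'\Big\}^2\ge\sigma^2-\varepsilon .
$$

**Theorem 5.4.** *Suppose some pattern in $\mathcal S$ contains the response. Let $c_0\le1/2$, $L\ge1$, $\alpha\ge0$, $\beta>0$ and $\alpha+\beta<2k/(d+4)$. Put*

$$
\gamma=\frac4{d+4+2k/(\alpha+\beta)}<\frac2{d+4}.
$$

*There is $c>0$ such that, for all large $n$,*

$$
\inf_{\tilde\theta}\sup\Pr\{|\tilde\theta-\theta_\tau(z)|\ge cn^{-\gamma}\}\ge1/4,
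$$

*where the supremum is over the laws satisfying (C1)–(C3).*

**Remark 5.3.** If no incomplete pattern contains the response, $\pi$ depends only on $Z$. Complete records then have the correct conditional law of $Y$, and no adjustment is needed.

### 5.3. Bandwidth selection

Take $b=n^{-\kappa}$ and choose $\kappa$, an integer $l\ge1$, and $J$ so that

$$
\max\Big\{\eta,\frac{1-\eta d}{2(\alpha+\beta)}\Big\}<\kappa<\frac1k,\qquad (l+1)(\kappa-\eta)\ge\kappa,\qquad J=j_0(2j_0+4),
$$

where $j_0=\lceil3/(1-\kappa k)\rceil$. This is possible by (C5) and $k\le d$. It ensures that

$$
b^{\alpha+\beta}=o(\rho_n),\qquad b/h\to0,\qquad (b/h)^{l+1}=O(b). \tag{3}
$$

Above the threshold, $\eta=1/(d+4)$ gives the full-data rate. For $0<\alpha+\beta\le2k/(d+4)$, a larger $\eta$ gives Theorems 5.1 and 5.2 at the rate $n^{-(\alpha+\beta)/k+\varepsilon}$, for any small $\varepsilon>0$. Hence, when $\beta>0$, $c_0\le1/2$, $L\ge1$ and some incomplete pattern contains the response, the rate $n^{-2/(d+4)+\varepsilon}$ is uniformly attainable for every $\varepsilon>0$ if and only if $\alpha+\beta\ge2k/(d+4)$.

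## 6. Examples

The diabetes model has $d=k=2$. The conditions of Wang et al. (2022) ask for three derivatives of the propensity score. Under (C1) and (C3), we need $\alpha+\beta>2/3$, so a Lipschitz density allows a discontinuous propensity score.

For a non-monotone example, let $d=1$, $f=1$ and $\tau=1/2$. Let only $Z$ be recorded with probability $1/2$, and only $Y$ with probability $0.4\,I(Y<1/2)$. The complete-case median is $0.7$, while the true median is $0.5$. Here $(\nu_0,\nu_1,\nu_2)=(6,-2,1.5)$, so $\Sigma=1$. Weighting complete records by the true propensity score gives the larger factor $\nu_2=1.5$.

## 7. Discussion

The results are asymptotic and we report no numerical study. The order $J$ required by the proof is large, and the tuning uses $\alpha$ and $\beta$. We have not settled whether the exact full-data rate is attainable on the threshold itself. Below it, the attained exponent, which is arbitrarily close to $(\alpha+\beta)/k$, does not match the exponent $\gamma$ of the lower bound. Densities that vanish or have unbounded support are not covered.

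## Appendix

### A.1 Notations

Throughout, $n$ is large and cell boundaries are ignored. Up to and including the proof of Theorem 5.1, constants and order symbols are uniform over the laws satisfying (C1)–(C3).

We repeatedly use three facts. The projection $\Pi_l$ is bounded on every $L^q$. It commutes with $M_s$ and with multiplication by elements of $\mathcal P_0$. On a rescaled cell, all norms of a polynomial of bounded degree are equivalent.

Put $\bar f=\Pi_0f$, $\bar\pi_s=\Pi_0\pi_s$ and $\bar E_sa=M_s(\bar fa)/\bar f_s$. To analyse $\tilde f$ we add **Scheme 0**, with $l=l'=0$ and $\Pi=\Pi_0$. Let $\varpi=\bar\pi$ in Scheme 1 and $\varpi=\pi$ in Schemes 0 and 2, and set $\omega_s^\dagger=\Pi'\varpi_s$. In every scheme,

$$
\Pi_l(\omega_s^\dagger a)=\Pi_l(\varpi_sa)\qquad(a\in\mathcal P_l,\ s\in\bar{\mathcal S}). \tag{A1}
$$

We complexify $\mathcal V$ and use the bilinear pairing $\langle w,v\rangle=\sum_s\int w_sv_s$, with transpose $\top$. For $q\in\{1,2,\infty\}$, $\|\cdot\|_q$ denotes the $L^q$ norm or the induced operator norm. Write $v_+=\sum_{s\in\mathcal S}v_s$.

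Since $\varpi_F\ge c_0$, the operator $D_\omega$ is defined and holomorphic on a ball $\|\omega-\omega^\dagger\|_\infty<c$. All $\omega$ below lie in this ball. The operator is symmetric and acts cell by cell. It satisfies $|D_\omega g|\le C|g|$ in Scheme 1 and $|D_\omega g|\le C\Pi_0|g|$ otherwise. Its derivative in the direction $v$ is $D_\omega v_+D_\omega$.

Let $\phi$ be a real function with $|\phi|\le Ch^{-d}1_B$, and put $\Psi(\omega,\mu)=\int D_\omega\phi\,d\mu_F$. Dots denote derivatives in $\omega$, and $\dot\Psi$ is identified with an element of $\mathcal V$. Both $\Psi$ and $\Gamma$ are linear in $\mu$, and

$$
\langle w,\Gamma(\omega,\mu)\rangle=\int D_\omega\Big(\sum_sw_s\omega_s\Big)d\mu_F-\sum_s\int w_s\,d\mu_s .
$$

For a record $o$ with pattern $s\in\mathcal S$, let $v^\sharp(o)$ be the supremum of $|v_s|$ on the $s$-cell of $o$. For a complete record, let it be the sum of these suprema over $s\in\mathcal S$. Let $1_B(o)$ indicate a complete record in $B$. For $j=0,1,2$, the derivative formula for $D_\omega$ gives

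$$
\begin{aligned}
|\langle w,\partial_\omega^j\Gamma(\omega,\delta_o)[v_1,\dots,v_j]\rangle|&\le Cw^\sharp(o)\textstyle\prod_iv_i^\sharp(o),\\
|\partial^j_\omega\Psi(\omega,\delta_o)[v_1,\dots,v_j]|&\le Ch^{-d}1_B(o)\textstyle\prod_iv_i^\sharp(o).
\end{aligned} \tag{A2}
$$

Call a complex measure $\mu$ *$\Lambda$-bounded* if $|\mu_F|(B)\le\Lambda h^d$ and $|\mu_s|(A)+|\mu_F|(A)\le\Lambda|A|$ for all $s\in\mathcal S$ and all $s$-cells $A$. The law $P$ is $C$-bounded. For $\Lambda$-bounded $\mu$ we have $\|v^\sharp\|_{L^q(|\mu|)}\le C\Lambda^{1/q}\|v\|_q$. By (A2), Hölder's inequality and duality,

$$
|\Psi|+\|\Gamma\|_\infty+\|\dot\Gamma\|_q+h^{d/2}\|\dot\Psi\|_2\le C\Lambda . \tag{A3}
$$

In the same norms, $\dot\Gamma$ and $h^{d/2}\dot\Psi$ are $C\Lambda$-Lipschitz with respect to $\|\omega\|_\infty$.

We use three standard tools.

**(N) Newton's method.** Suppose $\|\mathcal G(\omega_0)\|\le\Lambda_0$, $\|\dot{\mathcal G}(\omega_0)^{-1}\|\le\Lambda_1$, and $\dot{\mathcal G}$ is $\Lambda_2$-Lipschitz on the ball of radius $\varrho$ about $\omega_0$, where $2\Lambda_0\Lambda_1\le\varrho\le(2\Lambda_1\Lambda_2)^{-1}$. Then $\omega\mapsto\omega-\dot{\mathcal G}(\omega_0)^{-1}\mathcal G(\omega)$ contracts that ball. Hence $\mathcal G$ has exactly one zero in it, within $2\Lambda_0\Lambda_1$ of $\omega_0$. As a uniform limit of iterates, the zero is real for real data and holomorphic in holomorphic parameters.

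**(B) Bernstein's inequality** (Tropp 2012, Theorem 1.6). Let $A_i$ be independent centred $N_1\times N_2$ matrices with $\|A_i\|\le\Lambda$, $\|\sum EA_iA_i^*\|\le V$ and $\|\sum EA_i^*A_i\|\le V$. Then

$$
\Pr\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le(N_1+N_2)\exp\{-t^2/(2V+2\Lambda t/3)\}.
$$

**(M) A moment inequality** (Boucheron et al. 2005, Theorem 2, with Jensen's inequality). Let $W$ be a function of independent variables, and let $W^{(i)}$ be its value when the $i$th is replaced by an independent copy. For $N\ge1$,

$$
\|W-EW\|_{L^{2N}}^2\le C_N\Big\|\sum_i(W-W^{(i)})^2\Big\|_{L^N}.
$$

### A.2 Proofs

**Lemma A.1.** *For $\varpi=\pi$ or $\bar\pi$, the operator $\mathcal I_\varpi a=\sum_{s\in\bar{\mathcal S}}\Pi_l(\varpi_s\bar E_sa)$ is invertible on $\mathcal P_l$, and $\|\mathcal I_\varpi^{-1}\|_q\le C$ for $q=1,2,\infty$.*

*Proof.* It suffices to treat real $a$. The operator is self-adjoint in $L^2(\bar f)$, and

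$$
\int\bar fa\,\mathcal I_\varpi a=\sum_s\int\bar f\varpi_s(\bar E_sa)^2\ge c_0\int\bar fa^2 .
$$

This proves the case $q=2$.

Let $\mathcal I_\varpi a=g$. For $I\subseteq F$, let $N_I$ be the maximum of $(|A|^{-1}\int_Aa^2)^{1/2}$ over $I$-cells $A$. Integrate the equation against $\bar fa1_A\in\mathcal P_l$. A term with $s\supseteq I$ equals $\int_A\bar f\varpi_s(\bar E_sa)^2\ge0$, and the term $s=F$ is at least $c\int_Aa^2$. If $s\not\supseteq I$, then $(\bar E_sa)^2\le CM_s(a^2)$, whose average over $A$ is at most $CN_{s\cap I}^2$. By Cauchy–Schwarz,

$$
N_I\le C\Big(\|g\|_\infty+\sum_{I'\subsetneq I}N_{I'}\Big).
$$

Induction on $|I|$ gives $\|a\|_\infty\le CN_F\le C\|g\|_\infty$. The case $q=1$ follows by self-adjointness and duality. ∎

**Lemma A.2.** *In each scheme, $\Gamma(\cdot,P)$ has a real zero $\omega^*$ such that, with $D^*=D_{\omega^*}$, $f^*=D^*P_F$ and $H=\dot\Gamma(\omega^*,P)$,*

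$$
\|\omega^*-\omega^\dagger\|_\infty+\|f^*-f\|_\infty\to0,\qquad\|H^{-1}\|_q\le C .
$$

*In Schemes 1 and 2, $\|\omega^*_s-\pi_s\|_\infty\le Cb^\alpha$ and $\|f^*-f\|_\infty\le Cb^{\alpha\vee\beta}$.*

*Proof.* With $g=D_\omega P_F$,

$$
\{\dot\Gamma(\omega,P)v\}_s=\Pi'\{v_sM_sg+\omega_sM_sD_\omega(v_+g)\}. \tag{A4}
$$

Let $\bar H$ be this operator with $\omega=\omega^\dagger$ and with $g$ replaced by $\bar f$. Suppose $\bar Hv=w$, and put $a=D_{\omega^\dagger}v_+$. Then $a\in\mathcal P_l$, $\Pi_l(\omega_F^\dagger a)=\Pi_lv_+$, and

$$
v_s=w_s/\bar f_s-\Pi'(\omega_s^\dagger\bar E_sa).
$$

Summing over $s$ and using (A1) gives $\mathcal I_\varpi a=\Pi_l\sum_sw_s/\bar f_s$. Lemma A.1 now gives $\|\bar H^{-1}\|_q\le C$.

Next we find an approximate zero. Define $\omega^0\in\mathcal V$ by $\Pi'\{f_s(\omega_s^0-\pi_s)\}=0$. This weighted projection is bounded in supremum norm and reproduces polynomials. Hence $\|\omega_s^0-\pi_s\|_\infty\le Cb^\alpha$ in Schemes 1 and 2. In every scheme,

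$$
\bar f_s\Pi'(\omega_s^0-\pi_s)=\Pi'\{(\bar f_s-f_s)(\omega^0_s-\pi_s)\}=o(1),
$$

so $\|\omega^0-\omega^\dagger\|_\infty\to0$. Put $f^0=D_{\omega^0}P_F$. Then $\Gamma_s(\omega^0,P)=\Pi'\{\omega_s^0M_s(f^0-f)\}$.

In Scheme 1, $f^0=f\pi/\omega_F^0=f+O(b^\alpha)$. In Scheme 0, $f^0=f+o(1)$. In Scheme 2, choose a function $\ell\in\mathcal P_1$ of $x_s$ with $\|1-\ell f_s\|_\infty\le Cb^\beta$. For a function $v\in\mathcal P_{2l}$ of $x_s$ we have $v\ell\in\mathcal P_{l'}$, and therefore

$$
\int v(\omega_s^0-\pi_s)=\int v(1-\ell f_s)(\omega_s^0-\pi_s)=O(b^\beta)\|v\|_1 .
$$

Thus $\Pi_{2l}(\omega_F^0-\pi)=O(b^\beta)$. Since $D_\omega$ depends only on $\Pi_{2l}\omega_F$, we get $f^0=D_{\omega^\dagger}(\pi f)+O(b^\beta)$. The map $g\mapsto D_{\omega^\dagger}(\pi g)$ is bounded and fixes $\mathcal P_l$. Hence $f^0=f+O(b^\beta)$.

By (A4), $\|\dot\Gamma(\omega^0,P)-\bar H\|_q\to0$. Now (N) and (A3) give a zero within $C\|f^0-f\|_\infty$ of $\omega^0$. All the assertions follow, because $D_\omega P_F$ and $\dot\Gamma(\omega,P)$ are Lipschitz in $\omega$. ∎

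**Lemma A.3.** *In Schemes 1 and 2,*

$$
\Big|\int\phi(f^*-f)\Big|\le Cb^{\alpha+\beta}\|\phi\|_1+Cb^{\alpha\vee\beta}\|\phi-\Pi_l\phi\|_1 .
$$

*Proof.* Sums here run over $\bar{\mathcal S}$. Put $a=\mathcal I_{\bar\pi}^{-1}\Pi_l\phi$, so that $\sum_s\bar\pi_s\bar E_sa=\Pi_l\phi$ and $\|a\|_1\le C\|\phi\|_1$. Let $a^{(s)}=M_s(af/f_s)$ and

$$
Q_s=f_s^*\omega_s^*-f_s\pi_s=(f_s^*-f_s)\omega_s^*+f_s(\omega_s^*-\pi_s).
$$

We have $\sum_s\int a^{(s)}f_s(\omega_s^*-\pi_s)=\int af\sum_s(\omega_s^*-\pi_s)=0$. Consequently

$$
\sum_s\int a^{(s)}Q_s=\int(f^*-f)\sum_s\omega_s^*a^{(s)}. \tag{A5}
$$

The term $s=F$ on the left vanishes, since $\Pi_lQ_F=0$. For $s\in\mathcal S$ we have $\Pi'Q_s=0$ and $\|Q_s\|_\infty\le Cb^\alpha$. The function $f/f_s$ is uniformly within $Cb^\beta$ of some $\ell\in\mathcal P_{l'-l}$; in Scheme 1 this uses $\beta<1$. As $M_s(a\ell)\in\mathcal P_{l'}$, the left side of (A5) is $O(b^{\alpha+\beta}\|a\|_1)$.

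On the right, since $\alpha\wedge\beta\le1$,

$$
\Big\|\sum_s\omega_s^*a^{(s)}-\Pi_l\phi\Big\|_1\le C\Big(\max_s\|\omega_s^*-\bar\pi_s\|_\infty+\|f-\bar f\|_\infty\Big)\|a\|_1\le Cb^{\alpha\wedge\beta}\|\phi\|_1 .
$$

Combine these bounds with $\|f^*-f\|_\infty\le Cb^{\alpha\vee\beta}$. ∎

Let $w_\phi=H^{-\top}\dot\Psi(\omega^*,P)$, and define a function of the record by

$$
u_\phi(s,\cdot)=w_{\phi,s}\quad(s\in\mathcal S),\qquad u_\phi(F,\cdot)=D^*\Big(\phi-\sum_sw_{\phi,s}\omega_s^*\Big).
$$

It is linear in $\phi$. Since $\dot\Psi(\omega^*,P)_s=\Pi'M_s(f^*D^*\phi)$, Lemma A.2 gives

$$
\|u_\phi\|_\infty\le C\|\phi\|_\infty,\qquad\|u_\phi\|_{L^2(P)}\le C\|\phi\|_2 . \tag{A6}
$$

Put $\epsilon=n^{-1/j_0}$ and $R=n^{1/J}$, so that $\epsilon=R^{-2j_0-4}$ and $nb^k\epsilon^2\ge n^{1/j_0}$. Call an event *negligible* if its probability is $O(n^{-N})$ for every $N$.

**Lemma A.4.** *Let $\mathbb P_m$ be the empirical measure of $m$ records, where $n/J\le m\le n$. In each scheme, the following hold outside a negligible event.*

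*(a) $\Gamma(\cdot,\mathbb P_m)$ has exactly one zero $\hat\omega$ within a fixed distance $c$ of $\omega^*$. It is real, and $\|\hat\omega-\omega^*\|_\infty\le C\epsilon$.*

*(b) There is a non-random polynomial $\mathsf B_\phi$ of degree less than $J$, independent of $m$ and with $\mathsf B_\phi(0)=0$, such that*

$$
\Big|\Psi(\hat\omega,\mathbb P_m)-\int\phi f^*-(\mathbb P_m-P)u_\phi-\mathsf B_\phi(1/m)\Big|\le C\rho_nR^{-1/2}.
$$

*Proof.* **Step 1: concentration.** Let $O_i'$ be independent copies of the records. For fixed $\varsigma\in\mathbb C^m$ with $|\varsigma_i|\le1$, put

$$
\Delta=\Delta(\varsigma)=\frac1m\sum_i\{(1-\varsigma_i)\delta_{O_i}+\varsigma_i\delta_{O_i'}\}-P,\qquad\bar\mu=\frac1m\sum_i(\delta_{O_i}+\delta_{O_i'}).
$$

Thus $\Delta(0)=\mathbb P_m-P$. We claim that, outside an event that is negligible uniformly in $\varsigma$ and $\phi$, the measure $\bar\mu$ is $C$-bounded and

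$$
\|\Gamma(\omega^*,\Delta)\|_\infty\le\epsilon,\qquad\|\dot\Gamma(\omega^*,\Delta)\|_2\le\epsilon,\qquad h^{d/2}\|\dot\Psi(\omega^*,\Delta)\|_2\le\epsilon . \tag{A7}
$$

The dimension of $\mathcal V$ is $O(n)$. Boundedness of $\bar\mu$ follows from (B) applied to the counts, since $nb^k$ and $nh^d$ are at least positive powers of $n$.

For the first bound in (A7), test against the $L^1$-normalised Legendre polynomials on each $s$-cell. By (A2), each summand has size and variance $O(b^{-k})$.

For the second, (A2) and $w^\sharp\le Cb^{-k/2}\|w\|_2$ give $\|\dot\Gamma(\omega^*,\delta_o)v\|_2\le Cb^{-k/2}v^\sharp(o)$, and likewise for the transpose. Each summand therefore has norm and matrix variance $O(b^{-k})$.

For the third, each summand has norm $O\{(h^db^k)^{-1/2}\}$ and variance $O(b^{-k})$. In all three cases (B) proves the claim.

**Step 2: a holomorphic path of roots.** Work on the event of Step 1. For complex $|t|\le R$, the measure $P^t=P+t\Delta$ is $CR$-bounded. The operator $\mathsf A=H^{-1}\dot\Gamma(\omega^*,\Delta)$ satisfies $\|\mathsf A\|_\infty\le C$ and $\|\mathsf A\|_2\le C\epsilon$. Since $\|v\|_\infty\le Cn^{1/2}\|v\|_2$ on $\mathcal V$,

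$$
\|(t\mathsf A)^j\|_\infty\le\min\{(CR)^j,\ Cn^{1/2}\epsilon^{j/2}\}.
$$

Use the first bound for $j<j_0$ and the second for $j\ge j_0$. The Neumann series gives $\|\dot\Gamma(\omega^*,P^t)^{-1}\|_\infty\le CR^{j_0}$.

Apply (N) with $\Lambda_0=R\epsilon$, $\Lambda_1=CR^{j_0}$ and $\Lambda_2=CR$. We obtain a holomorphic zero $\omega(t)$ of $\Gamma(\cdot,P^t)$ with $\|\omega(t)-\omega^*\|_\infty\le CR^{j_0+1}\epsilon\le CR^{-2}$. Repeating the argument with $1$ in place of $R$ and $\varsigma=0$ proves (a), with $\hat\omega=\omega(1)$.

By (A3) and (A7), uniformly for $|t|\le R$,

$$
\|\dot\Gamma(\omega(t),P^t)-H\|_2\le R\epsilon+C/R\to0,\qquad\|\dot\Psi(\omega(t),P^t)\|_2\le Ch^{-d/2}.
$$

Hence $w(t)=\dot\Gamma(\omega(t),P^t)^{-\top}\dot\Psi(\omega(t),P^t)$ has $L^2$ norm at most $Ch^{-d/2}$. By (A2), the holomorphic function

$$
u^t(o)=\Psi(\omega(t),\delta_o)-\langle w(t),\Gamma(\omega(t),\delta_o)\rangle
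$$

satisfies $\|u^t\|_{L^2(\bar\mu)}\le Ch^{-d/2}$.

**Step 3: Taylor coefficients.** A measure $\mu$ of total variation at most $n^{-2}$ is $C/n$-bounded. For such $\mu$, (N) defines a holomorphic root of $\Gamma(\cdot,P+\mu)$. The value of $\Psi(\cdot,P+\mu)$ at that root is bounded and has an expansion

$$
\int\phi f^*+\sum_{j\ge1}T_j(\mu,\dots,\mu).
$$

The $T_j$ are non-random symmetric multilinear forms, of norm at most $C_jn^{2j}$ by Cauchy's estimates and polarisation. Implicit differentiation shows that each is a polynomial in finitely many integrals of bounded functions, and that $T_1(\mu)=\int u_\phi\,d\mu$.

By uniqueness of the root for small $t$, the Taylor coefficients of $\Psi(\omega(t),P^t)$ are $T_j(\Delta,\dots,\Delta)$. Differentiating in the direction $\delta_o$ shows that the coefficient of $t^{j-1}$ in $u^t(o)$ is $jT_j(\delta_o,\Delta,\dots,\Delta)$. We have $|\Psi(\omega(t),P^t)|\le CR$ for $|t|\le R$. Cauchy's estimates on that disc give, on the event of Step 1,

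$$
\sum_{j>J}|T_j(\Delta,\dots,\Delta)|\le CR^{-J}=C/n,\qquad
\|jT_j(\delta_\cdot,\Delta,\dots,\Delta)\|_{L^2(\bar\mu)}\le Ch^{-d/2}R^{1-j}. \tag{A8}
$$

**Step 4: fluctuation of the higher-order terms.** Put $W(\varsigma)=\sum_{j=2}^JT_j(\Delta,\dots,\Delta)$, a polynomial in $\varsigma$. Its partial derivatives are

$$
\partial_iW=m^{-1}\sum_{j=2}^JjT_j(\delta_{O_i'}-\delta_{O_i},\Delta,\dots,\Delta).
$$

By (A8), $\sum_i|\partial_iW|^2\le C\rho_n^2R^{-2}$ outside a negligible event. The sum is always at most $n^C$. Its $L^N$ norm is therefore at most $C_N\rho_n^2R^{-2}$, uniformly in $\varsigma$.

Let $c_{ia}$ be the coefficient of the monomial $\varsigma_i^a$ in $W$. Replacing $O_i$ by $O_i'$ changes $W(0)$ by $\sum_{a\ge1}c_{ia}$. Cauchy–Schwarz and Parseval's identity on the unit torus $\mathbb T^m$, with its uniform law, give

$$
\Big|\sum_{a\ge1}c_{ia}\Big|^2\le2\sum_aa^2|c_{ia}|^2\le2\int_{\mathbb T^m}|\partial_iW|^2 .
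$$

Minkowski's inequality and (M) now give $\|W(0)-EW(0)\|_{L^{2N}}\le C_N\rho_n/R$ for every $N$. Hence $|W(0)-EW(0)|\le\rho_nR^{-1/2}$ outside a negligible event.

**Step 5: their mean.** At $\varsigma=0$,

$$
ET_j(\Delta,\dots,\Delta)=m^{-j}\sum_{i_1,\dots,i_j}ET_j(\delta_{O_{i_1}}-P,\dots,\delta_{O_{i_j}}-P).
$$

Terms in which some index occurs exactly once vanish. Each remaining pattern of equal indices has $a\le j/2$ distinct values and occurs $m(m-1)\cdots(m-a+1)$ times. Thus $EW(0)=\mathsf B_\phi(1/m)$ for a polynomial of the stated kind. Together with (A8), this proves (b). ∎

**Lemma A.5.** *In Schemes 1 and 2, with probability tending to one, the root selected in each block is the root of Lemma A.4(a).*

*Proof.* Let $\hat\omega$ be the full-sample root for Scheme 0, and put $g=\Pi_0\mathbb P_{n,F}/\hat\omega_F\ge0$. Lemmas A.2 and A.4(a), with (B), show that $\hat\omega_F\ge c_0/2$ and $\max_{s\in\mathcal S}\|g_s-f_s\|_\infty=o_p(1)$. Equation (1) and the definition of $g$ give $\Pi_0\mathbb P_{n,s}=\hat\omega_sg_s$ for all $s\in\bar{\mathcal S}$. Summing and integrating gives $\int g=1$.

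For any density $g'\in\mathcal P_0$,

$$
\mathbb P_n\log(g'_S/g_S)\le\mathbb P_n(g'_S/g_S)-1=-\int_{\{g=0\}}\hat\omega_Fg'\le0 .
$$

Equality forces $g'=g$ on the cells containing a complete record and $g'=0$ elsewhere. Thus $\tilde f=g$.

Return to Scheme 1 or 2. By (B) and continuity of $f$, $\Pi'\mathbb P_{n,s}=\bar f_s\Pi'\pi_s+o_p(1)$ in supremum norm. Hence $\|\tilde\omega-\omega^*\|_\infty=o_p(1)$. The root of Lemma A.4(a) is at distance $o_p(1)$ from $\tilde\omega$, while every other root is at distance at least $c-o_p(1)$. ∎

**Proof of Theorem 5.1.** The coefficients $c_a=(-1)^{a-1}\binom Ja$ in (2) satisfy $\sum_ac_a=1$ and $\sum_ac_aa^j=0$ for $1\le j<J$. They therefore cancel $\mathsf B_\phi(a/n)$ and preserve the linear term. Apply Lemmas A.4 and A.5 to each coordinate of $\phi_r$, with a union bound over $\mathcal R_n$. Uniformly on $\mathcal R_n$,

$$
\hat G(r)=\int\phi_rf^*+(\mathbb P_n-P)u_{\phi_r}+o_p(\rho_n).
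$$

The cells of $B$ that meet the hyperplane $y=r^\top U$ have total volume at most $Ch^d(b+|r-r^*|b/h)$. On the other cells of $B$, $\phi_r$ is within $Ch^{-d}(b/h)^{l+1}$ of $\mathcal P_l$. Lemma A.3 and (3) therefore give

$$
\int\phi_r(f^*-f)=o(\rho_n+|r-r^*|).
$$

Also $\|\phi_r-\phi_{r^*}\|_2^2\le Ch^{-d}|r-r^*|$. By (A6) and (B), with probability tending to one and for all $r\in\mathcal R_n$,

$$
|(\mathbb P_n-P)(u_{\phi_r}-u_{\phi_{r^*}})|\le C\{\rho_n(|r-r^*|\log n)^{1/2}+\rho_n^2\log n\}=o(\rho_n+|r-r^*|).
$$

Put $G(r)=\int\phi_rf$ and $\Xi_n=(\mathbb P_n-P)u_{\phi_{r^*}}$. By (A6), $\Xi_n=O_p(\rho_n)$. We have shown that, uniformly on $\mathcal R_n$,

$$
\hat G(r)=G(r)+\Xi_n+o_p(\rho_n+|r-r^*|). \tag{A9}
$$

Extend $f$ by zero and write $U_t=(1,t^\top)^\top$. Then

$$
G(r)=\int\mathcal K(t)\,U_t\int_{r^\top U_t}^{\theta_\tau(z+ht)}f(y,z+ht)\,dy\,dt . \tag{A10}
$$

By (C1), $\theta_\tau(z)$ is bounded away from 0 and 1. Formula (A10) has three consequences.

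1. $G(r^*)=O(h^2)=O(\rho_n)$.
2. $(r^*-r)^\top\{G(r)-G(r^*)\}\ge c|r-r^*|^2$ on $\mathcal R_n$. Indeed, with $a=(r^*-r)^\top U_t$, which is bounded, the integrand is at least $c\mathcal K(t)|a|\min(|a|,c)$.
3. As $r-r^*\to0$, $G(r)-G(r^*)=-\{\mathsf J+o(1)\}(r-r^*)$, where $\mathsf J=f(\theta_\tau(z),z)\operatorname{diag}(1,\mu_2I_d)$.

Let $\tilde r$ be a grid point nearest to $r^*+\mathsf J^{-1}\{G(r^*)+\Xi_n\}$. Then $\hat G(\tilde r)=o_p(\rho_n)$, so $\hat G(\hat r)=o_p(\rho_n)$. Item 2 and (A9) give $\hat r-r^*=O_p(\rho_n)$. Item 3 then gives

$$
\hat r-r^*=\mathsf J^{-1}\{G(r^*)+\Xi_n\}+o_p(\rho_n). \tag{A11}
$$

∎

**Proof of Theorem 5.2.** By (A10), the first coordinate of $\mathsf J^{-1}G(r^*)$ is $\tfrac12h^2\mu_2\operatorname{tr}\nabla^2\theta_\tau(z)+o(h^2)$. It remains to identify $u_\phi$ when $\phi$ is the first coordinate of $\phi_{r^*}$. Put

$$
\lambda=\frac{\nu_1}{1+\pi_Z(z)\nu_0},\qquad\zeta(y)=\frac{\varphi(y)-\lambda\pi_Z(z)}{\pi(y,z)} .
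$$

Direct calculation gives

$$
E(\zeta\mid Z=z)=\lambda,\qquad E(\varphi\zeta\mid Z=z)=E(\pi\zeta^2\mid Z=z)+\pi_Z(z)\lambda^2=\Sigma . \tag{A12}
$$

Write $\approx$ for a difference of $L^2$ norm $o(h^{-d/2})$, and abbreviate $\mathcal K_h(z'-z)$ to $\mathcal K_h$. Then $\phi\approx\mathcal K_h\varphi$ and $\Pi_0\mathcal K_h\approx\mathcal K_h$. Since $\zeta$ is a fixed bounded function, also $\Pi_0(\mathcal K_h\zeta)\approx\mathcal K_h\zeta$.

Define $w\in\mathcal V$ by $w_{s_Z}=\lambda\Pi_0\mathcal K_h$ and $w_s=0$ otherwise, taking $w=0$ if $s_Z\notin\mathcal S$. Put $a=D^*(\phi-\sum_sw_s\omega_s^*)$ and $D_\pi=(\Pi\pi\Pi)^{-1}\Pi$.

In Scheme 1, $\omega^*-\pi\to0$ uniformly. In Scheme 2, $\omega^*-\Pi'\pi\to0$ uniformly and $D_\pi\Pi'=D_\pi$. In both schemes, therefore,

$$
a\approx D_\pi\{\phi-\lambda(\Pi_0\mathcal K_h)\pi_Z\}\approx D_\pi(\pi\mathcal K_h\zeta)\approx\mathcal K_h\zeta .
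$$

The second step uses regularity of $z$. The third holds because $g\mapsto D_\pi(\pi g)$ is bounded on $L^2$ and fixes $\mathcal P_0$.

By (A4),

$$
\{H^\top w-\dot\Psi(\omega^*,P)\}_s=\Pi'M_s\{f^*(w_s-a)\}.
$$

If $s\ne s_Z$, then $M_s$ integrates out a covariate, so $\|M_s\mathcal K_h\|_2=O(h^{-(d-1)/2})$ and the right side is $\approx0$. If $s=s_Z$, then $M_s\{f^*(w_s-a)\}\approx\mathcal K_h\,p(z)\{\lambda-E(\zeta\mid Z=z)\}=0$. Lemma A.2 gives $w_\phi\approx w$.

Consequently $u_\phi$ differs by $o(h^{-d/2})$ in $L^2(P)$ from

$$
u^\circ(O)=\mathcal K_h(Z-z)\{I(S=F)\zeta(Y)+I(S=s_Z)\lambda\}.
$$

By (A12) and regularity, $h^d\operatorname{Var}u^\circ\to\|\mathcal K\|_2^2\,p(z)\Sigma$. Since $|u^\circ|\le Ch^{-d}$ and $nh^d\to\infty$, Lindeberg's theorem applies. The result follows from (A11) and $f(\theta_\tau(z),z)=f(\theta_\tau(z)\mid z)p(z)$. ∎

**Proof of Theorem 5.3.** Take smooth functions $\zeta^\flat$ on $[0,1]$ and $\mathcal K^\flat$ supported in $[-1,1]^d$. Put

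$$
g_n(x)=\mathcal K^\flat\{(z'-z)/h\}\,\zeta^\flat(y),\qquad f_{n,t}=f\{1+t\rho_n(g_n-Eg_n)\}.
$$

These densities are bounded in $C^2$ because $\rho_n\asymp h^2$. Uniformly for $|t|\le M$, the Fisher information in the sample is

$$
\{1+o(1)\}\,h^{-d}\sum_{s\in\bar{\mathcal S}}E\big[\pi_s\{E(g_n\mid X_s)-Eg_n\}^2\big].
$$

Patterns that omit a covariate contribute $O(h)$. The information therefore converges to

$$
\mathsf I=\|\mathcal K^\flat\|_2^2\,p(z)\big[E\{\pi(\zeta^\flat)^2\mid Z=z\}+\pi_Z(z)\{E(\zeta^\flat\mid Z=z)\}^2\big].
$$

Differentiating $\int\varphi_\tau(y-\theta_{n,t})f_{n,t}\,dy=0$ shows that the target has $t$-derivative $\rho_n\{\mathsf D+o(1)\}$, where

$$
\mathsf D=\frac{E(\varphi\zeta^\flat\mid Z=z)}{f(\theta_\tau(z)\mid z)}\int\mathcal K\mathcal K^\flat .
$$

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the squared prior mean of this derivative, divided by the sum of the mean Fisher information and the information of the prior. A squared-cosine prior on $[-M,M]$ has information at most $10/M^2$. The lower limit in the theorem is thus at least $\mathsf D^2/(\mathsf I+10/M^2)$. Let $M\to\infty$, and let $(\mathcal K^\flat,\zeta^\flat)\to(\mathcal K,\zeta)$ in $L^2$. By (A12), the bound tends to $\sigma^2$. ∎

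**Proof of Theorem 5.4.** In this proof, redefine $h$ and $b$ by $h^2=b^{\alpha+\beta}=n^{-\gamma}$. Then

$$
b\le h,\qquad nb^k\to0,\qquad n^2h^{d+4}b^k=1 .
$$

**Step 1: construction.** Choose $s\in\mathcal S$ with $|s|=k$. If $0\in s$, put $s'=s$ and $j_*=0$. Otherwise choose $s'\in\mathcal S$ containing $0$, and choose $j_*\in s\setminus s'$, which exists because $|s'|\le k$.

The base law $P^0$ has $f=1$ and $\pi^0_{s'}=(1+y)/16$. If $s\ne s'$, it has $\pi_s^0=1/8$. All other incomplete patterns have probability zero. The complete-record probability $\pi^0$ is thus a non-constant affine function of $y$, at least $3/4$.

The functions $1$, $y$ and $1/\pi^0$ are linearly independent on every interval. So there is a smooth $e$, compactly supported in $(0,\tau)\cup(\tau,1)$, such that $e$ and $ye$ integrate to zero over each of these intervals and

$$
\int_0^\tau e/\pi^0=1=-\int_\tau^1e/\pi^0 .
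$$

Let $\chi(z')=\prod_j\chi_0\{(z_j'-z_j)/h\}$, where $\chi_0$ is smooth, is supported in $[-1,1]$, and has $\chi_0(0)=1$ and $\int\chi_0=0$. Take a smooth $\psi$ supported in $(-1,1)^k$ such that the functions $\psi_i(x)=\psi(x_s/b-i)$, $i\in\mathbb Z^k$, satisfy $\sum_i\psi_i^2=1$. With $\mathbf e_{j_*}$ the coordinate vector, put

$$
\tilde\psi_i(x)=(e\chi\psi_i)(x)-(e\chi\psi_i)(x-2b\,\mathbf e_{j_*}).
$$

For independent uniform signs $\xi_i$, let $V=\sum_i\xi_i\psi_i$ and $\tilde V=\sum_i\xi_i\tilde\psi_i$. The shifted term vanishes on the support of $\psi_i$, so $E_\xi(V\tilde V)=e\chi$.

With $a=c_1b^\alpha$ and $A=c_1b^\beta$, define

$$
f^\pm=1\pm A(\tilde V+ae\chi/\pi^0),\qquad\pi_s=\pi_s^0+aV,\qquad\pi=\pi^0-aV,
$$

and leave the other pattern probabilities unchanged.

The function $\tilde V$ integrates to zero in $y$ over both $(0,\tau)$ and $(\tau,1)$. This follows from the shift if $j_*=0$, and from the choice of $e$ otherwise. Hence $p=1$. Since $f^\pm=1$ near $y=\tau$,

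$$
\theta_\tau(z')=\tau\mp c_1^2h^2\chi(z')
$$

for every choice of signs. Derivatives of order $j\le2$ of $V$, $\tilde V$ and $e\chi$ are $O(b^{-j})$. So (C1)–(C3) hold if $c_1$ is small.

**Step 2: the observed laws.** If $s=s'$, then $M_s$ integrates out a covariate, and $\int\chi_0=0$ gives $f_s^\pm=1$. If $s\ne s'$, integration in $x_{j_*}$ gives $f_{s'}^\pm=1$. In that case the conditions on $e$ also give $f_s^\pm=1$ and $M_s(f^\pm\pi_{s'}^0)=\int\pi_{s'}^0$.

Label a record by $X_s$ if $S\in\{s,F\}$, and by a dummy symbol otherwise. By the preceding paragraph, the label has the same law under $P^0$ and under all the alternatives. The density of a record with respect to $P^0$ is $1+g_1\pm g_2$, where

$$
\begin{aligned}
g_1&=aV\{I(S=s)/\pi_s^0-I(S=F)/\pi^0\},\\
g_2&=I(S=F)\,A(\tilde V+ae\chi/\pi^0)(1-aV/\pi^0).
\end{aligned}
$$

This density lies in $[1/2,3/2]$ for small $c_1$. Moreover $E_\xi g_2=0$, because $E_\xi(V\tilde V)=e\chi$. Let $\iota_i$ indicate that record $i$ is complete with $|Z_i-z|_\infty\le3h$. Then $g_2(O_i)=0$ unless $\iota_i=1$.

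**Step 3: the distance between the mixtures.** Condition on all labels. Join two records if their non-dummy labels are within $6b$ in maximum norm. Distinct components of this graph depend on disjoint sets of signs. Each conditional mixture is therefore a product over components $\mathcal A$, with factors

$$
L_{\mathcal A}^\pm=E_\xi\prod_{i\in\mathcal A}\{1+g_1(O_i)\pm g_2(O_i)\}\ge2^{-|\mathcal A|}.
$$

For a singleton, $L^+_{\mathcal A}=L^-_{\mathcal A}$. For any component, the difference vanishes at $a=0$, by the symmetry $\xi\mapsto-\xi$. Telescoping the two products shows that its derivative in $a$ is at most $C^{|\mathcal A|}A\sum_{i\in\mathcal A}\iota_i$ in absolute value. Thus

$$
(L^+_{\mathcal A}-L^-_{\mathcal A})^2/L^-_{\mathcal A}\le C^{|\mathcal A|}a^2A^2\,I(|\mathcal A|\ge2)\sum_{i\in\mathcal A}\iota_i .
$$

Let $m_1$ be the size of the component containing the first record. Counting spanning trees gives

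$$
P^0(m_1=m\mid O_1)\le\binom{n-1}{m-1}m^{m-2}(Cb^k)^{m-1}\le(C'nb^k)^{m-1}.
$$

Squared Hellinger distance is subadditive over products, and the labels have a common law. Since $nb^k\to0$, the squared Hellinger distance between the two mixtures is at most

$$
na^2A^2\,E^0\{\iota_1C^{m_1}I(m_1\ge2)\}\le C''a^2A^2\cdot nh^d\cdot nb^k=C''c_1^4 .
$$

For small $c_1$, their total variation distance is at most $1/2$. The values of $\theta_\tau(z)$ under the two mixtures differ by $2c_1^2n^{-\gamma}$. An estimator with error less than $c_1^2n^{-\gamma}$ identifies the mixture, and any test between the two errs with probability at least $1/4$ under one of them. This proves the theorem with $c=c_1^2$. ∎
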